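# A Short Proof of the Iteration Complexity of Vector-Steered Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector-Steered Policy Optimization (VSPO) modifies GRPO by drawing each group of rollouts from steered versions of the policy. Zhang et al. bound the iteration complexity of both methods in a bandit model, and show that the VSPO bound is smaller when the steering is good enough. Their proof rests on separate, lengthy moment calculations for the two methods. We replace all of these calculations with one identity for a uniformly chosen member of the group. Conditioning the identity on the arm gives the numerator of the score, and correlating it with the reward gives the denominator. This yields both bounds and their comparison with the original constants, from first principles. We also remove the conditioning constant from the VSPO bound, and show that the steering hypothesis with a positive margin can hold only over a finite horizon.

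## 1 Introduction

Post-training of language models often aims at a behavior, such as brevity, in addition to correctness. GRPO [2] can be given a reward for the behavior, but it learns little when the behavior is seldom sampled. VSPO, introduced by Zhang et al. [1], changes the sampling itself. The main theoretical result of [1] is an iteration bound for VSPO (their Proposition 2), accompanied by a bound for GRPO and a comparison (their Proposition 1 and Corollary 3).

Most of the original proof is spent evaluating the expected scores. For GRPO, it expands the product of an arm count and a reward sum, and then expands the sample variance. For VSPO it starts again, with four products of counts and sums, a decomposition of the pooled variance, and the second moment of the group mean.

We avoid arm counts altogether. The policy update depends on the score of an arm divided by its expected count. Up to normalization, this quotient is the mean advantage of a single random sample, given that it landed on that arm. It therefore suffices to follow one sample.

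The contributions of this note are:

- **One identity for both methods.** The leave-one-out identity (7) gives the numerator and the denominator of both scores (Lemma 4).
- **The full result.** We prove all three statements of [1] with the same constants. The bound at time $T$ needs the steering hypothesis only before time $T$.
- **A closer look at the hypothesis.** It allows the conditioning constant $\lambda\ge1$ to be replaced by $1$, and with $\gamma>0$ it cannot hold forever (Proposition 6). The main proof uses neither fact.

## 2 Related Work

Conditioning on one member of a group is a known tool for GRPO. The closest use is by Vojnovic and Yun [3], who express the objective through the conditional advantage of one output in an i.i.d. group. Subtracting the group mean is, up to the factor $1-1/G$, the leave-one-out baseline of Kool et al. [4]; see also [5]. Zhu et al. [6] study the offset that a common baseline creates between strata of different mean reward. Here we apply these ideas to a group whose halves have different laws, and obtain the normalizing variance from the same identity.

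The KL-regularized step is the multiplicative-weights form of natural policy gradient [7], and tracking the decay of suboptimal actions is a standard way to prove its linear convergence [8]. This last step of our proof (Lemma 5) follows [1], as does bounding a variance by the range. The model and the three main statements are also due to [1]. Our simplification lies in the treatment of the scores. We know of no other proof of the VSPO bound.

## 3 Theoretical Analysis

**Theoretical Setup.** There are $K\ge2$ arms, with deterministic primary rewards $x(i)$ and behavioral rewards $y(i)$. Put $r=x+\alpha y$ and $J(\pi)=\mathbb E_\pi r$. Among the arms of maximal $y$, the target $i^\star$ is the one of maximal $x$. As in [1], this arm is unique, and $\alpha>0$ is large enough that
$$\Delta_i:=r(i^\star)-r(i)>0\qquad\text{for all } i\ne i^\star .$$
Let $\Delta_{\min},\Delta_{\max}$ be the smallest and largest of these gaps. Let $D_x=\max x-\min x$ and $D_y=\max y-\min y$. The initial policy $\pi_0$ has full support, and the group size is $G\ge2$. Set
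$$c:=1-\frac1G,\qquad \lambda:=\frac{D_x+\alpha D_y}{\Delta_{\max}}\ge1,\qquad C_0:=\sum_{i\ne i^\star}\frac{\pi_0(i)}{\pi_0(i^\star)}\Delta_i .$$
At iteration $t$, each method draws independent arms $a_1,\dots,a_G$ and assigns them rewards $R_1,\dots,R_G$, with average $\bar R$.

**GRPO.** Every $a_g$ has law $\pi_t$, and $R_g=r(a_g)$.

**VSPO.** Here $G$ is even, and steering supplies two distributions $\pi_t^+,\pi_t^-$ whose average is $\pi_t$. Each is used for half of the group. A sample from $\pi_t^\pm$ receives $R_g=x(a_g)+\alpha\,\mathbb E_{\pi_t^\pm}y$. Define
$$\delta_t:=J(\pi_t^+)-J(\pi_t^-),\qquad \delta_{y,t}:=\mathbb E_{\pi_t^+}y-\mathbb E_{\pi_t^-}y,\qquad \rho_t(i):=\frac{\pi_t^+(i)-\pi_t^-(i)}{2\pi_t(i)}\in[-1,1].$$

**KL-Regularized Update.** For either method, the population score is
$$A_t(i):=\frac1{\sigma_t}\,\mathbb E\sum_{g=1}^G\mathbf 1\{a_g=i\}(R_g-\bar R),\qquad \sigma_t^2:=\frac1{G-1}\,\mathbb E\sum_{g=1}^G(R_g-\bar R)^2. \tag{1}$$
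These are the scores of [1], whose closed forms we recover in Appendix A.1. With step size $\eta>0$, the next policy is
$$\pi_{t+1}=\arg\max_\pi\Big\{\mathbb E_\pi f_t-\frac1\eta\mathrm{KL}(\pi\,\|\,\pi_t)\Big\},\qquad f_t(i):=\frac{A_t(i)}{G\pi_t(i)}. \tag{2}$$

**Proposition 1 (Iteration complexity of GRPO).** *For every $\varepsilon>0$, GRPO satisfies $J(\pi_T)\ge r(i^\star)-\varepsilon$ whenever*
$$T\ge T^{\mathrm{GRPO}}(\varepsilon):=\frac{\Delta_{\max}}{2\eta c\,\Delta_{\min}}\log\frac{C_0}{\varepsilon}.$$

**Proposition 2 (Iteration complexity of VSPO).** *Let $\gamma>-c\Delta_{\min}$; in particular, any $\gamma\ge0$ is allowed. Suppose that the steering is $\gamma$-good at each iteration $t<T$, meaning that for all $i\ne i^\star$,*
$$\frac{\delta_t}{2G}\big(\rho_t(i^\star)-\rho_t(i)\big)\ge\gamma,\qquad \delta_{y,t}\big(\rho_t(i^\star)-\rho_t(i)\big)\ge2\big(y(i^\star)-y(i)\big). \tag{3}$$
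*For every $\varepsilon>0$, VSPO then satisfies $J(\pi_T)\ge r(i^\star)-\varepsilon$ whenever*
$$T\ge T^{\mathrm{VSPO}}(\varepsilon):=\frac{\lambda\Delta_{\max}}{2\eta\sqrt c\,(c\Delta_{\min}+\gamma)}\log\frac{C_0}{\varepsilon}.$$

**Corollary 3.** *If $\gamma>\min\{\lambda,\lambda^2/4\}\Delta_{\min}$, then $T^{\mathrm{VSPO}}(\varepsilon)<T^{\mathrm{GRPO}}(\varepsilon)$ for all $0<\varepsilon<C_0$.*

The conditions $c\Delta_{\min}+\gamma>0$ and $\varepsilon<C_0$ make the iteration bounds positive, and are implicit in [1].

The proof gives each half of (3) a precise role. The second inequality says that the target's mean received reward exceeds that of arm $i$ by at least the true gap $\Delta_i$. The first says that splitting the group into two fixed halves adds at least $\gamma$ to the gap in mean advantage.

In [1], condition (3) is assumed for all $t\ge0$, so Proposition 2 contains the original statement. The finite horizon matters: for $\gamma>0$, no trajectory satisfies (3) at all times, whereas every finite horizon admits examples (Appendix A.6).

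## 4 Discussion

Following a single sample reduces the analysis of both methods to one conditional expectation and the usual contraction of odds. Condition (3) enters only through the margin inequality (8), so the argument applies to any other hypothesis that gives a positive margin. This is useful because (3) is very restrictive. Two limitations of [1] remain: the dynamics use population scores, and Corollary 3 compares upper bounds rather than actual convergence times.

## Appendix A: More on Theoretical Analysis

- A.1 and A.2 establish the two lemmas.
- A.3–A.5 deduce the three main statements.
- A.6 examines the steering hypothesis and is not needed for those proofs.

Within a fixed iteration we drop the index $t$ and write $J=J(\pi)$.

### A.1 Population Advantage Scores

Choose one of the $G$ samples uniformly at random. Let $I$ be its arm and $R$ its reward. For VSPO, let $s=\pm1$ record whether it came from $\pi^+$ or $\pi^-$. For GRPO, set $s=0$, $\delta=0$ and $\rho\equiv0$. In both cases, the definitions and Bayes' rule give
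$$I\sim\pi,\qquad \mathbb E[s\mid I=i]=\rho(i),\qquad \mathbb E[R\mid s]=J+\frac{s\delta}2,\qquad \mathbb ER=J. \tag{4}$$
Let $u(i):=\mathbb E[R-\bar R\mid I=i]$. A sum over the group has $G$ times the expectation of its randomly chosen term. Hence (1) reads $A(i)=G\pi(i)u(i)/\sigma$, that is,
$$f=u/\sigma. \tag{5}$$

**Lemma 4 (GRPO and VSPO populations).** *For both methods,*
$$u(i)=c\big(\mathbb E[R\mid I=i]-J\big)+\frac{\delta\rho(i)}{2G},\qquad \sigma^2=\operatorname{Var}R+\frac{\delta^2}{4(G-1)}. \tag{6}$$

*Proof.* The expected total reward of the group is $GJ$. By independence, given $(I,s)$, the other $G-1$ rewards have expected total $GJ-(J+s\delta/2)$. Now $R-\bar R$ equals $cR$ minus $1/G$ times their total, and $R$ is a function of $(I,s)$. Therefore
$$\mathbb E[R-\bar R\mid I,s]=c(R-J)+\frac{s\delta}{2G}. \tag{7}$$
Conditioning on $I=i$ gives the first formula. For the second, the numbers $R_g-\bar R$ sum to zero, so $\sum_g(R_g-\bar R)^2=\sum_g(R_g-J)(R_g-\bar R)$. Thus (1), (7) and (4) give
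$$c\,\sigma^2=\mathbb E\big[(R-J)(R-\bar R)\big]=c\operatorname{Var}R+\frac{\delta^2}{4G}.$$
Divide by $c$. ∎

*Remark.* For GRPO, $\mathbb E[R\mid I=i]=r(i)$. For VSPO, $R=x(I)+\alpha(\mathbb E_\pi y+s\delta_y/2)$, and conditioning on $I=i$ replaces $s$ by $\rho(i)$. Substituting in (6) gives exactly the closed forms used in [1]:
$$A^{\mathrm{GRPO}}(i)=\frac{(G-1)\pi(i)(r(i)-J)}{\sqrt{\operatorname{Var}R}},$$
$$A^{\mathrm{VSPO}}(i)=\frac{(G-1)\pi(i)(x(i)-\mathbb E_\pi x)+\frac12\pi(i)\rho(i)\big(\delta+\alpha(G-1)\delta_y\big)}{\sqrt{\operatorname{Var}R+\delta^2/(4(G-1))}}.$$

### A.2 Technical Lemma

**Lemma 5 (Margin implies convergence).** *The update (2) preserves full support. If $f_t(i^\star)-f_t(i)\ge\kappa$ for all $i\ne i^\star$ and $t<T$, then*
$$r(i^\star)-J(\pi_T)\le C_0e^{-\eta\kappa T}.$$

*Proof.* Let $p$ be the distribution proportional to $\pi_te^{\eta f_t}$. The objective in (2) is a constant minus $\mathrm{KL}(\pi\|p)/\eta$, so $\pi_{t+1}=p$. Consequently, for $i\ne i^\star$,
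$$\pi_T(i)\le\frac{\pi_T(i)}{\pi_T(i^\star)}\le e^{-\eta\kappa T}\frac{\pi_0(i)}{\pi_0(i^\star)}.$$
Multiply by $\Delta_i$ and sum. ∎

We also use that a random variable in an interval of length $\ell$ has variance at most $\ell^2/4$, since it stays within $\ell/2$ of the midpoint.

### A.3 Proof of Proposition 1

By Lemma 4, $u(i^\star)-u(i)=c\Delta_i$ and $0<\sigma^2=\operatorname{Var}_\pi r\le\Delta_{\max}^2/4$. By (5), Lemma 5 applies with $\kappa=2c\Delta_{\min}/\Delta_{\max}$, which gives the stated bound. ∎

### A.4 Proof of Proposition 2

We have $\mathbb E[R\mid I=i]=x(i)+\alpha(\mathbb E_\pi y+\rho(i)\delta_y/2)$. So Lemma 4 and the two inequalities (3) give, for $i\ne i^\star$,
$$u(i^\star)-u(i)\ \ge\ c\Big(x(i^\star)-x(i)+\alpha\big(y(i^\star)-y(i)\big)\Big)+\gamma\ \ge\ c\Delta_{\min}+\gamma>0. \tag{8}$$
In particular $\sigma>0$, since $\sigma=0$ would force $R=\bar R$ almost surely and hence $u\equiv0$.

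All sampled rewards lie in an interval of length $\ell=D_x+\alpha D_y=\lambda\Delta_{\max}$. As $\delta$ is a difference of two conditional means of $R$, we have $|\delta|\le\ell$. Thus
$$\sigma^2\le\frac{\ell^2}4+\frac{\ell^2}{4(G-1)}=\frac{\ell^2}{4c}.$$
By (5), Lemma 5 applies with $\kappa=2\sqrt c\,(c\Delta_{\min}+\gamma)/\ell$, which gives the stated bound. ∎

### A.5 Proof of Corollary 3

The ratio $T^{\mathrm{VSPO}}/T^{\mathrm{GRPO}}$ equals $\lambda\sqrt c\,\Delta_{\min}/(c\Delta_{\min}+\gamma)$. It is less than $1$ exactly when $\gamma>\sqrt c\,(\lambda-\sqrt c)\Delta_{\min}$. Finally, $z(\lambda-z)\le\min\{\lambda,\lambda^2/4\}$ for all $z\in[0,1]$. ∎

### A.6 More on the $\gamma$-Good Condition

**Proposition 6.** *Suppose that (3) holds at iteration $t$.*

*(a) At that iteration, $R=r(I)$ almost surely. Consequently, Proposition 2 remains true with $\lambda$ replaced by $1$.*

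*(b) If $\gamma>0$, then $r(i^\star)-J(\pi_t)\ge G\gamma/2$. Consequently, (3) cannot hold at all iterations.*

*(c) If $\gamma>0$ and $y$ is not constant, then (3) already fails at iteration $t+1$.*

*Proof.* (a) The identity is clear if $y$ is constant. Otherwise, apply the second inequality of (3) to an arm of minimal $y$. Since $|\rho|\le1$, it gives $|\delta_y|\ge D_y$. So one of $\pi^\pm$ is supported on the arms of maximal $y$, and the other on the arms of minimal $y$. On each support $y$ equals its mean, which proves $R=r(I)$. We may therefore take $\ell=\Delta_{\max}$ in A.4.

(b) The first inequality of (3) gives $G\gamma\le|\delta|$. The two numbers $r(i^\star)-J(\pi^\pm)$ are nonnegative and differ by $|\delta|$. Their average $r(i^\star)-J(\pi)$ is thus at least $G\gamma/2$. If (3) held at all iterations, this would contradict Proposition 2 with $\varepsilon<G\gamma/2$.

(c) By the proof of (a), the arms of maximal $y$ have total $\pi_t$-mass $1/2$, and $\rho_t$ is constant on them. Since $\gamma>0$, the first inequality of (3) forces $i^\star$ to be the only such arm. Hence (3) at time $t$ implies $\pi_t(i^\star)=1/2$. By (8), the update strictly decreases every ratio $\pi(i)/\pi(i^\star)$ with $i\ne i^\star$. So $\pi_{t+1}(i^\star)>1/2$, which rules out (3) at time $t+1$. ∎

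*Example.* Every finite horizon is possible with some $\gamma>0$. Take $K=2$, $x=(1,0)$, $y\equiv0$ and $0<p_0\le1/2$, where $p_t:=\pi_t(2)$. Steer with $\pi_t^+=(1,0)$ and $\pi_t^-=(1-2p_t,2p_t)$. The second inequality of (3) reads $0\ge0$, and the left side of the first is $p_t/(G(1-p_t))>0$. By (8), $p_t$ decreases, so the construction can be continued. Condition (3) then holds for all $t<T$ with $\gamma=p_{T-1}/(G(1-p_{T-1}))$.
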